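\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\D}{\mathbf D}
\newcommand{\w}{\mathbf w}
\newcommand{\tw}{\widetilde{\mathbf w}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\hg}{\hat\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
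\setlist[enumerate]{label=(\roman*)}

\title{How vanishing step sizes can miss the regular flow:\\
Reparametrizations that make gradient descent pause}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the implicit bias of regular gradient flow on reparametrized linear models need not be that of gradient descent with vanishing step size. For least squares, we construct $C^1$ reparametrizations that are uniformly close to the identity, have finitely many critical points, and satisfy the assumptions of Chou, Maly, and St\"oger. For every consistent linear system and every initialization off the critical points, gradient descent converges to a flow that pauses at these points, as the constant step size tends to zero outside an exponentially thin set. The pauses add $\ell_1$-type terms of prescribed strength to the regularizer. In one example, regular flow approximately minimizes the $\ell_2$-norm, while gradient descent approximately minimizes the $\ell_1$-norm. For almost every underdetermined system and initialization, and outside a set of step sizes of density zero, the pausing flow is also selected under a reparametrization of class $C^{1,\beta}$ for all $\beta<1$. This is impossible for $\beta=1$.
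\end{abstract}

\section{Introduction}

When a model has more parameters than there are samples, the training algorithm decides which of many interpolating solutions is returned. Much of what is known about this implicit bias has been proved for gradient flow, on the understanding that gradient descent with a small step size behaves in the same way. For smooth models, the convergence of Euler's method supports this view. For models that are only $C^1$, gradient flow may have many solutions, and one has to know which of them gradient descent selects.

A basic example is the system $\A\x=\y$ with $\A\in\R^{M\times N}$. We substitute $\x=\rho(\w)$, where $\rho\colon\R\to\R$ acts entry-wise, and minimize
\[
 \mathcal L(\w)=\tfrac12\|\A\rho(\w)-\y\|_2^2 .
\]
Chou, Maly, and St\"oger \cite{CMS} developed a theory for all invertible $\rho\in C^1$ such that $\rho'\neq0$ almost everywhere and
\begin{equation}\label{eq:A2}
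 h':=\big([\rho^{-1}]'\big)^2\quad\text{is locally integrable.}
\end{equation}
This is their Assumption (A2). It allows critical points, as in $\rho(w)=\sign(w)|w|^{2/p}$ with $1<p<2$. A weight can reach such a point in finite time and wait there for any duration. They therefore single out the \emph{regular} solutions, which meet critical points at only finitely many times. If a regular solution converges to zero loss, then its limit minimizes the Bregman divergence $D_F(\x,\rho(\w_0))$ subject to $\A\x=\y$, where $F(\x)=\sum_iH(x_i)$ and $H''=h'$ \cite[Theorem 2.4]{CMS}.

The reason given for this choice is that gradient descent with vanishing step size appears to select the regular solution \cite[Remarks 1.2 and 2.2]{CMS}. The evidence consists of experiments with power maps, together with the expectation that, for random data, no iterate lands exactly on a critical point. The bias of pausing solutions is raised there as an open direction.

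\subsection{Contribution}

We address two questions. \emph{Does the theory of regular flows extend, under the same assumptions, to gradient descent with vanishing step size? If it does not, what can gradient descent minimize instead?}

\begin{definition}
An \emph{instance} is a triple $(\A,\y,\w_0)$ with $\y\in\im(\A)$ and $\rho'(w_{0,i})\ne0$ for all $i$. Gradient flow and gradient descent with step size $\eta>0$ start at $\w_0$ and obey
\begin{align}
 \w'(t)&=-\nabla\mathcal L(\w(t)),\label{eq:GF}\\
 \w_{k+1}&=\w_k-\eta\,\rho'(\w_k)\odot\A^T(\A\rho(\w_k)-\y).\label{eq:GD}
\end{align}
We write $\tw=\rho(\w)$ and $\tw_{\infty,\eta}=\lim_{k\to\infty}\tw_k$.
\end{definition}

\noindent\textbf{Our contribution:} The answer to the first question is negative. It is easy to tune a step size so that an iterate lands on a critical point. Our examples are of a different kind: one fixed $\rho$ produces the same pauses for nearly all small step sizes.
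\begin{itemize}
\item Theorem \ref{thm:bias}: For any finite set of critical points $z$ and any weights $\kappa_z>0$, we construct $\rho$ such that, outside a thin set of step sizes, the small-step bias of gradient descent is given by $H+\sum_z\kappa_z|\cdot-\rho(z)|$ in place of $H$. A $C^1$ example works for every instance. An example with $\rho'$ H\"older continuous of every order below one works for almost every instance with $M\le N$.
\item Theorem \ref{thm:conv}: If $0\le\rho'\le1$ and $\eta\|\A\|^2\le1$, the length of the trajectory $(\tw_k)$ is at most the initial residual times a constant depending only on $\A$. This lets us compare the final outputs of the two dynamics.
\end{itemize}

We showcase two special cases. In the first, the flow is close to ordinary least squares, whereas gradient descent is close to basis pursuit.

\begin{theorem}\label{thm:l1}
For every $\eps\in(0,\frac12]$ there is an increasing $\rho\in C^1(\R)$ with exactly two critical points, satisfying \eqref{eq:A2} and $\sup_w|\rho(w)-w|\le\eps$, such that the following holds for $\w_0=\mathbf 0$, every $\A$, and every $\y\in\im(\A)$.
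\begin{enumerate}
\item Every regular solution of \eqref{eq:GF} on $[0,\infty)$ converges, and
$\|\tw(\infty)-\A^\dagger\y\|_2\le2\eps\sqrt N$.
\item There is a set $E$ with $|E\cap(0,\eta)|\le e^{-1/\eta}$ for small $\eta$ such that $\tw_{\rm GD}=\lim_{\eta\to0,\,\eta\notin E}\tw_{\infty,\eta}$ exists, solves $\A\x=\y$, and satisfies
\[
 \|\tw_{\rm GD}\|_1\le\mu+\eps(2N+\mu^2),\qquad \mu:=\min_{\A\x=\y}\|\x\|_1 .
\]
\end{enumerate}
\end{theorem}

In the second case, $\rho$ has a single critical point and is more H\"older regular than any of the power maps above. The statement covers Gaussian data with Gaussian initialization.

\begin{theorem}\label{thm:holder}
For all $\kappa,\eps>0$ there is an increasing $\rho$ that satisfies \eqref{eq:A2} and $\sup_w|\rho(w)-w|\le\eps$, has $0$ as its only critical point, is $C^\infty$ elsewhere, and is $C^{1,\beta}$ for every $\beta<1$, such that the following holds for all $M<N$ and Lebesgue-almost every $(\A,\y,\w_0)$.
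\begin{enumerate}
\item There is exactly one regular solution of \eqref{eq:GF} on $[0,\infty)$. Its limit $\tw(\infty)$ minimizes $D_F(\x,\tw_0)$ subject to $\A\x=\y$.
\item As $\eta\to0$ outside a set of density zero at $0$, and also along $\eta=2^{-j}$,
\[
 \tw_{\infty,\eta}\longrightarrow\argmin_{\A\x=\y}\Big(D_F(\x,\tw_0)+2\kappa\sum_{i:\,x_iw_{0,i}<0}|x_i|\Big).
\]
\item The two limits differ whenever $\sign(\tw(\infty))\ne\sign(\w_0)$.
\end{enumerate}
\end{theorem}

\begin{remark}
These results contradict no theorem of \cite{CMS}. They show that a transfer of that theory to gradient descent needs further hypotheses on $\rho$, and that no H\"older exponent below one suffices. Our reparametrizations are built for this purpose, and our statements are asymptotic and assume exact arithmetic. We make no claim about the power maps themselves.
\end{remark}

\subsection{Related work}

The link between reparametrized gradient flow, mirror flow, and Bregman projections was developed in \cite{GLSS,W,AW,LWLA}; see \cite{VMRV} for a recent treatment with time warping. For smooth reparametrizations, gradient descent is compared with mirror descent in \cite{GLH}. Large steps are known to change the bias of diagonal linear networks \cite{EPGF,SJB}. Those models are smooth, so their iterates approach the unique gradient flow as $\eta\to0$. The discrepancy found here persists in this limit.

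Selection among the solutions of a non-Lipschitz equation is a classical problem. Euler polygons need not converge \cite[Chapter 1]{CL}. Selection by vanishing noise is studied in \cite{BB}, a failure of selection by smoothing is shown in \cite{DG}, and Markovian selections for scalar equations are classified in \cite{BMN}. The closest results we know are due to Tanaka \cite{T1,T2}, who obtains deterministic waiting times as limits of Euler schemes for degenerate diffusions. There the delay comes from an initialization that approaches the degenerate point with the step size, doubly exponentially fast in the power-law case. Here the initialization is fixed away from the critical points, and the delay is created by the scheme itself.

The limiting dynamics that we obtain is a linearized Bregman flow, which is familiar from sparse recovery \cite{ORXYY}, and its convergence proof is standard. What is new is that plain gradient descent on an unpenalized loss selects it. Theorem \ref{thm:conv} is a variant, for simultaneous updates, of the absolute convergence of relaxed projections proved by G\"unt\"urk and Thao \cite{GT}.

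\subsection{Outline and Notation}

Section \ref{sec:main} states the general results and derives Theorems \ref{thm:l1} and \ref{thm:holder}. Section \ref{sec:proofs} contains the construction and the remaining proofs.

Vectors and matrices are bold, $\odot$ is the entry-wise product, and $\|\A\|$ is the operator norm. We write $|E|$ for Lebesgue measure and $D_F(\x,\x')=F(\x)-F(\x')-\langle\nabla F(\x'),\x-\x'\rangle$. A tilde on a weight vector denotes its image under $\rho$. Throughout, $f=\rho'$.

\section{Discretizing reparametrized gradient flow}\label{sec:main}

\subsection{General framework and main result}

Fix a finite non-empty set $Z\subset\R$ and $\eps>0$. All our examples have the following properties.

\begin{assumption}\label{as}
The map $\rho$ is $C^1$ with $\rho(0)=0$. Its derivative $f$ takes values in $[0,1]$, vanishes exactly on $Z$, equals $1$ at distance at least $\eps$ from $Z$, and satisfies $\int_\R(1/f-1)\le\eps$.
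\end{assumption}

Set
\[
 \Phi(w)=\int_0^w\frac{1}{f},\qquad h=\Phi\circ\rho^{-1},\qquad H(x)=\int_0^xh .
\]
A change of variables shows that \eqref{eq:A2} holds with this $h$. Since $1-f\le1/f-1$, both $\rho$ and $\Phi$ are within $\eps$ of the identity. Hence
\begin{equation}\label{eq:hid}
 |h(x)-x|\le2\eps .
\end{equation}

\begin{definition}[Pausing flow]
Given weights $\kappa_z\ge0$ for $z\in Z$, let
\[
 \Psi(w)=\Phi(w)+\sum_{z\in Z}\kappa_z\sign(w-z),\qquad
 F_\kappa(\x)=F(\x)+\sum_{i=1}^N\sum_{z\in Z}\kappa_z|x_i-\rho(z)| .
\]
Let $W\colon\R\to\R$ be the continuous inverse of $\Psi$, which equals $z$ on $[\Psi(z-),\Psi(z+)]$. Put $X=\rho\circ W$ and $\Gamma(\bu)=\A^T(\A X(\bu)-\y)$. The \emph{$\kappa$-pausing flow} is $\w^\kappa(t)=W(\bu(t))$, where
\begin{equation}\label{eq:dual}
 \bu'=-\Gamma(\bu),\qquad\bu(0)=\Psi(\w_0).
\end{equation}
When all weights are zero, we denote it by $\w^\reg$.
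\end{definition}

The function $W$ is $C^1$ with $W'=f\circ W\in[0,1]$. Thus $\Gamma$ is $C^1$ and globally Lipschitz, and \eqref{eq:dual} has a unique global solution. The entry $w^\kappa_i$ rests at $z$ while $u_i$ moves inside an interval of length $2\kappa_z$.

\begin{lemma}\label{lem:flow}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item For every instance, $\w^\kappa$ solves \eqref{eq:GF}, and $\tw^\kappa(t)$ converges to
\begin{equation}\label{eq:limit}
 \tw^\kappa_\infty=\argmin_{\A\x=\y}\big(F_\kappa(\x)-\langle\Psi(\w_0),\x\rangle\big).
\end{equation}
\item Every regular solution of \eqref{eq:GF} coincides with $\w^\reg$. If $M=1$, then $\w^\reg$ is regular.
\item For $M\le N$ and almost every instance, all zeros of the functions $t\mapsto\Gamma_i(\bu(t))$ are simple, $\w^\reg$ is regular, and $\tw_\infty^\reg$ has no entry in $\rho(Z)$.
\end{enumerate}
\end{lemma}

We say that gradient descent \emph{selects $\w^\kappa$ outside $E$} if
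\begin{equation}\label{eq:select}
 \lim_{\eta\to0,\ \eta\notin E}\ \sup_{k\ge0}\|\tw_k-\tw^\kappa(k\eta)\|_2=0 .
\end{equation}

\begin{theorem}[Implicit Bias]\label{thm:bias}
Let $Z\subset\R$ be finite and non-empty, let $\eps>0$, and let $\kappa_z>0$ for $z\in Z$.
\begin{enumerate}
\item There is a $\rho$ satisfying Assumption \ref{as} such that, for every instance in every dimension, gradient descent selects $\w^\kappa$ outside a set $E$ with $|E\cap(0,\eta)|\le e^{-1/\eta}$ for all small $\eta$.
\item There is a $\rho$ satisfying Assumption \ref{as} that is $C^\infty$ off $Z$ and $C^{1,\beta}$ for every $\beta<1$, with the following property. For all $M\le N$ and almost every instance, gradient descent selects $\w^\kappa$ outside a set $E$ that satisfies $|E\cap(0,\eta)|=O(\eta^{8/7})$ and contains only finitely many of the numbers $2^{-j}$, $j\in\mathbb N$.
\end{enumerate}
In both cases $E$ depends on the instance, and $\tw_{\infty,\eta}\to\tw_\infty^\kappa$ as $\eta\to0$ outside $E$.
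\end{theorem}

Two features of this statement cannot be removed.
\begin{enumerate}
\item \textbf{Exceptional step sizes:} Suppose that $\rho(z)$ lies strictly between the $i$-th entries of $\tw_0$ and $\tw^\kappa_\infty$. For every small $\eta\notin E$, some $w_{k,i}$ has passed $z$. Since $w_{k,i}$ is continuous in the step size, it equals $z$ for some $\eta'<\eta$. That entry then never moves again. Hence \eqref{eq:select} fails for $E=\emptyset$.
\item \textbf{The H\"older exponent:} If $f$ is locally Lipschitz, then $1/f$ is not integrable near a zero, so \eqref{eq:A2} excludes critical points. The flow is then unique and regular, and Euler's method converges to it on bounded time intervals.
\end{enumerate}

The existence of $\tw_{\infty,\eta}$ and the uniformity in $k$ in \eqref{eq:select} come from the next result.

\begin{theorem}[Convergence]\label{thm:conv}
For every $\A$ there is a constant $C_\A$ with the following property. If $\rho\in C^1$, $0\le\rho'\le1$, and $\eta\|\A\|^2\le1$, then $\|\A\tw_k-\y\|_2$ is non-increasing along \eqref{eq:GD}, and
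\[
 \sum_{l\ge k}\|\tw_{l+1}-\tw_l\|_1\le C_\A\|\A\tw_k-\y\|_2\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\subsection{How to induce two different regularizers}

\begin{proof}[Proof of Theorem \ref{thm:l1}]
Apply Theorem \ref{thm:bias} (i) with $Z=\{-\eps,\eps\}$ and $\kappa_{\pm\eps}=1/(2\eps)$. Then $\Phi(0)=\Psi(0)=0$. By Lemma \ref{lem:flow}, a regular solution has the limit $\x=\tw_\infty^\reg$, and $h(\x)\in\im(\A^T)$. Thus $\x-\A^\dagger\y$ is the orthogonal projection of $\x-h(\x)$ onto $\ker(\A)$. Now \eqref{eq:hid} gives (i).

Up to a constant, $\eps$ times the objective in \eqref{eq:limit} equals
\[
 \eps F(\x)+\sum_i\dist\big(x_i,[\rho(-\eps),\rho(\eps)]\big).
\]
Each distance lies between $|x_i|-\eps$ and $|x_i|$. Moreover, $0\le H(x)\le x^2+2\eps^2$ by \eqref{eq:hid}. Comparing with an $\ell_1$-minimizer yields $\|\tw^\kappa_\infty\|_1-N\eps\le\mu+\eps(\mu^2+2\eps^2N)$, which gives (ii).
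\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Apply Theorem \ref{thm:bias} (ii) with $Z=\{0\}$. Up to a constant, the objective in \eqref{eq:limit} is $D_F(\x,\tw_0)+\kappa\sum_i(|x_i|-\sign(w_{0,i})x_i)$. Together with Lemma \ref{lem:flow}, this gives (i) and (ii).

Suppose both limits equal $\x$. By Lemma \ref{lem:flow} (iii), $\x$ has no zero entry. Subtracting the two optimality conditions gives $\sign(\x)-\sign(\w_0)\in\im(\A^T)$. For $M<N$ and almost every $\A$, this space contains no non-zero vector of $\{0,\pm2\}^N$. This proves (iii).
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:bias}}

We use Theorem \ref{thm:conv} and Lemma \ref{lem:flow}, whose proofs below are independent of this subsection.

Each entry of \eqref{eq:GD} follows a recursion $w_{k+1}=w_k+\gamma_kf(w_k)$ with a slowly varying \emph{drive} $\gamma_k$ of size $O(\eta)$. The flow needs total drive $\int_I1/f$ to cross an interval $I$. We first build an interval, called a trap, that the recursion needs far more drive to cross. We then place infinitely many traps around each $z\in Z$ so that those responding to a given $\eta$ absorb total drive about $2\kappa_z$. Finally, we make $f$ continuous in such a way that the iterates rarely notice.

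\subsubsection*{A single trap}

A funnel gathers all orbits in a tiny interval. After the next step, the position therefore records the drive. This record is used to aim the orbit at a sequence of thin intervals, called pads, which contribute little to $\int1/f$.

For a large integer $n$, set $B=e^{\sqrt n}$, $R=\lceil B^2\rceil$, and
\[
 m=R^2,\quad v=R^3,\quad P=R^6,\quad Q=R^9,\quad L=R^{11},\quad\delta=R^{-10},\quad G=m/n^3 .
\]
For $\tau\in[1,2R]$, let $V(\tau)=v\tau-\tau^2$ and $j(\tau)=m+1-\lceil m/\tau\rceil\in\{1,\dots,m\}$. Note that $V'\ge v/2$. We define a profile $\phi=\phi_n$ on $[-L,L]$. For $\tau\in[1,2R]$ and $j=1,\dots,m$, put
\begin{align*}
 \phi(x)&=v\quad\text{for }x\in[-\delta,0]&&\text{(entry pad)},\\
 \phi(v\tau)&=\big(j(\tau)P+\tau^2-v\tau\big)/\tau&&\text{(sorting pad)},\\
 \phi(jP+\tau^2)&=v-2\tau&&\text{(focusing pads)},\\
 \phi(jP+V(\tau))&=\big(P+\tau^2-V(\tau)\big)/\tau&&\text{(aiming pads)}.
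\end{align*}
These pads are disjoint subintervals of $[-\delta,Q]$. Put $\phi=2Q$ on the rest of $[-\delta,Q]$, and extend $\phi$ to the \emph{core} $[-\delta,2Q+\delta]$ by $\phi(2Q-x)=\phi(x)$. On the two remaining intervals, the \emph{funnels}, put $\phi(x)=\dist(x,[0,2Q])/G$. Finally, on the left sorting pad only, redefine
\[
 \phi(v\tau)=(13L/2-v\tau)/\tau\quad\text{for }\tau\in[B,2R]\qquad\text{(gate)}.
\]
For large $n$ we have
\begin{equation}\label{eq:phi}
 \phi\ge R^{-12},\qquad\phi\le L/G\le L/(10R)\ \text{ off the gate},\qquad\phi\le7L/B\ \text{ on the gate}.
\end{equation}

\begin{lemma}\label{lem:trap}
Let $n$ be large and $x_{k+1}=x_k+\hg_k\phi(x_k)$, where $2\le|\hg_k|\le R$ and $|\hg_k-\hg_l|\le R^{-13}$ for all $k,l$. Let $x_0$ lie in the left funnel if $\hg_0>0$, and in the right funnel otherwise. Follow the orbit until it leaves $[-L,L]$. Then one of the following holds.
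\begin{enumerate}[label=(\alph*)]
\item The drive is positive, and the orbit reaches the gate and jumps from there to within distance $1$ of $13L/2$.
\item The orbit avoids the gate and leaves at the opposite end, with $\sum_k|\hg_k|=2m(1+O(n^{-2}))$.
\end{enumerate}
If some $\hg_k\ge B+1$, then (a) holds.
\end{lemma}

\begin{proof}
Let the drive be positive. The other case is the mirror image, without a gate. We use repeatedly that, if $\phi(x)=(Y-x)/\tau$ with $\tau\ge1$, then
\begin{equation}\label{eq:aim}
 |x+\hg\phi(x)-Y|\le|\hg-\tau|\,|Y-x| .
\end{equation}
In the left funnel, $x_{k+1}=(1-\hg_k/G)x_k$. As $R<G$, the orbit enters $[-\delta,0)$, after total drive $O(G\log R)$. The next step leads to a point $v\tau$, where $\tau$ is within $2R^{-13}$ of every $\hg_k$. If $\tau\ge B$, then \eqref{eq:aim} gives (a), since $14LR^{-13}<1$.

Otherwise, \eqref{eq:aim} shows that the next point is within $4R^{-5}$ of $j(\tau)P+\tau^2$. So, with $j=j(\tau)$, it has the form
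\begin{equation}\label{eq:lock}
 x_k=jP+\sigma^2,\qquad|\sigma-\hg_k|\le R^{-4}.
\end{equation}
Whenever \eqref{eq:lock} holds with $j\le m$, we have the exact identity
\[
 x_{k+1}=jP+\sigma^2+\hg_k(v-2\sigma)=jP+V(\hg_k)+(\sigma-\hg_k)^2 .
\]
Hence $x_{k+1}=jP+V(\tau')$ with $|\tau'-\hg_k|\le2R^{-11}$. By \eqref{eq:aim}, $x_{k+2}$ is within $3R^{-11}P=3R^{-5}$ of $(j+1)P+\tau'^2$. Thus \eqref{eq:lock} holds at time $k+2$ with $j+1$ in place of $j$.

After $2\lceil m/\tau\rceil$ such steps, which use total drive $2m+O(R)$, we reach $j=m+1$. There $\phi=2Q$, so one more step leads to a point $x\ge4Q$ of the right funnel. From then on, each step multiplies $x-2Q$ by $1+\hg_k/G$, and the orbit leaves after further drive $O(G\log R)$. Since $G\log R=O(mn^{-5/2})$, we obtain (b).
\end{proof}

The lemma also describes initial segments of such orbits, because a finite drive can be continued by a constant.

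\subsubsection*{Assembling the reparametrization}

We choose first a large $n_0$ and then a small $r\le\min\{\eps,\frac12\}$. The $r$-neighborhoods of the points of $Z$ are to be disjoint, and they are to avoid $0$ unless $0\in Z$. For $z\in Z$, $j\ge1$, and $\ell=2^{-j}r$, the two intervals $\{w:\ell\le\pm(w-z)<2\ell\}$ are the \emph{traps of index $j$} at $z$. Set
\begin{equation}\label{eq:J}
 d_n=2me^{-n},\qquad J_{n,z}=\Big\lceil\frac{\kappa_z}{d_n\sqrt n}\Big\rceil=e^{n-O(\sqrt n)},\qquad\text{so that}\quad J_{n,z}d_n=\frac{\kappa_z+o(1)}{\sqrt n}.
\end{equation}
The first $J_{n_0,z}$ indices receive \emph{level} $n_0$, the next $J_{n_0+1,z}$ receive level $n_0+1$, and so on. Points of $Z$ have level $\infty$, and all other points outside the traps have level $0$. Traps of level $n>n_0$ have $\ell\le r2^{-J_{n-1,z}}$. Hence $e^{4n}\ell\to0$ as $n\to\infty$, and $e^{4n}\ell\le1$ for all traps if $r$ is small.

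On a trap of length $\ell$ and level $n$, define the local coordinate and the ideal derivative by
\[
 x=3L-2L|w-z|/\ell\in(-L,L],\qquad f^\circ(w)=\frac{\ell e^n}{2L}\,\phi_n(x).
\]
Put $f^\circ=1$ on level $0$ and $f^\circ=0$ on $Z$. By \eqref{eq:phi}, $4\ell\le f^\circ\le e^n\ell$ on the trap. A step $w\mapsto w+\gamma f^\circ(w)$ becomes $x\mapsto x+\hg\phi_n(x)$. Here the \emph{local drive} $\hg=\pm e^n\gamma$ is positive when it points towards $z$. If we extend the local coordinate affinely, then $z$ sits at $3L$. So a jump as in Lemma \ref{lem:trap} (a) lands in the other trap of the same index, within distance $1$ of its local coordinate $-L/2$. We call this a \emph{gate jump}.

To obtain a continuous function, divide the closure of each trap of level $n$ into $\lceil e^{15n}\rceil$ equal closed \emph{cells}. A cell is \emph{rough} if it contains an endpoint of the trap or a point where the formula for $\phi$ changes, including the jumps of $j(\tau)$. Each trap has $O(m)$ rough cells. On every other cell $|\phi'|\le R^9$, so the relative oscillation of $f^\circ$ on it is at most $e^{-14n}$.

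Let $f=f^\circ$ on level $0$, on $Z$, and at all endpoints of cells. On a cell with left and right endpoint values $a$ and $b$, extend $f$ continuously as follows.
\begin{itemize}
\item If the cell is not rough, $f$ is monotone on it.
\item If it is rough, choose a closed interval in its interior, the \emph{ramp}. Put $f=a$ to the left of the ramp and $f=b$ to its right. On the ramp, require $\min\{a,b\}\le f\le\max\{a,b,e^{4n}\ell\}$.
\end{itemize}
The ramps will be specified at the end. For every choice, $f$ is continuous on $\R$ and
\begin{equation}\label{eq:flower}
 \min\{\dist(w,Z),1\}\le f(w)\le1 .
\end{equation}

\begin{lemma}\label{lem:cost}
A trap of level $n$ can be partitioned into $O(m)$ intervals $U$ such that
\[
 \sum_U\frac{|U|}{\inf_U\min\{f,f^\circ\}}=O(d_nn^{-2}).
\]
\end{lemma}

\begin{proof}
Consider $\phi$ first. Cut each funnel dyadically into $O(\log R)$ intervals, each contributing at most $G$. The entry and focusing pads have length at most $4R^2$ and speed at least $v/2$. The sorting and aiming pads have length at most $2Rv$ and speed at least $P/(4R)$. So every pad contributes at most $8/R$. The rest of the core contributes at most $1$. The total is $O(mn^{-2})$, and passing to $f^\circ$ multiplies it by $e^{-n}$.

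Now split off the $O(m)$ cells that contain an endpoint of one of these intervals. Each contributes at most $e^{-15n}$ by \eqref{eq:flower}. Every other cell lies in a single $U$, and on that cell $f\ge\inf_Uf^\circ$.
\end{proof}

By Lemma \ref{lem:cost} and \eqref{eq:J},
\begin{equation}\label{eq:tail}
 \int_{\{\text{level}\,\ge\,n_1\}}\frac1f=O(n_1^{-3/2})\qquad(n_1\ge n_0),
\end{equation}
with a constant independent of $r$ and of the ramps. Thus $\rho(w)=\int_0^wf$ satisfies Assumption \ref{as} if $n_0$ is large.

Next, consider a monotone orbit of $f$ or $f^\circ$ with $|\gamma_k|\le\bar\gamma$. All of its steps from an interval $U$, except the last, stay in $U$. Therefore every trap $I$ of level $n$ satisfies
\begin{equation}\label{eq:riemann}
 \sum_{k:\,w_k\in I}|\gamma_k|=O\big(d_n(n^{-2}+e^n\bar\gamma)\big).
\end{equation}

\subsubsection*{Orbits that avoid the ramps}

From now on, $s=\log(1/\eta)$. The following lemma is the main step. It allows the drive to vanish and to change sign.

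\begin{lemma}\label{lem:scalar}
Fix $f$ as above, $w_0\notin Z$, and $C,T>0$. Let $K\le T/\eta$ and
\[
 w_{k+1}=w_k+\gamma_kf(w_k),\qquad|\gamma_k|\le C\eta,\qquad|\gamma_{k+1}-\gamma_k|\le C\eta^2 .
\]
Suppose that none of $w_0,\dots,w_{K-1}$ lies on a ramp of level at least $s/5$. Then, for small $\eta$, the points $w_0,\dots,w_K$ have level at most $3s/2$, and
\[
 \max_{k\le K}\Big|w_k-W\Big(\Psi(w_0)+\sum_{l<k}\gamma_l\Big)\Big|=o(1)\qquad(\eta\to0),
\]
uniformly over all such $K$ and $(\gamma_k)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to the ideal profile.} Let $f^\ast$ equal $f^\circ$ on levels at least $s/5$, and $f$ elsewhere. Suppose $k<K$ and $w_k$ lies in a trap of level at least $s/5$. Then some endpoint $w_k'$ of its cell satisfies
\[
 |w_k'-w_k|\le\eta^3\dist(w_k,Z),\qquad f(w_k)=(1+O(\eta^2))f^\ast(w_k').
\]
Put $w_k'=w_k$ in all other cases. By \eqref{eq:flower} and $|w_{k+1}-w_k|\le C\eta f(w_k)$, the rounding errors at times $k$ and $k+1$ are both $O(\eta^3f(w_k))$. Hence $w_{k+1}'=w_k'+\gamma_k'f^\ast(w_k')$ with $\gamma_k'=\gamma_k+O(\eta^3)$. Rounding changes levels by at most one. It therefore suffices to prove the approximation for the primed orbit, and to show that its level never exceeds
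\[
 n_\ast=\lfloor s+\sqrt s+s^{1/4}\rfloor .
\]
We drop the primes and enlarge $C$.

\emph{Step 2: Long steps are gate jumps.} In this step and the next, we follow the orbit only until its level first exceeds $n_\ast$. For $s/5\le n\le n_\ast$ we have $|\hg_k|\le Ce^{n-s}\le R$. For $s\le n\le n_\ast$ we also have the following two facts.
\begin{enumerate}[label=(F\arabic*)]
\item Over $R^{24}$ consecutive steps, the local drive varies by at most $Ce^n\eta^2R^{24}\le R^{-13}$.
\item Under a local drive of fixed sign and modulus at least $2$, at most $R^{23}+1$ consecutive points lie in one trap. This follows from \eqref{eq:phi}.
\end{enumerate}

Call a step from a trap \emph{short} if its length is at most $\ell/20$, which is $L/10$ in local coordinates, and \emph{long} otherwise. Steps from level $0$ have length $O(\eta)$ and count as short. A short step can enter only an adjacent trap. It does so at the near end, with $|x|\ge4L/5$.

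Steps from levels below $s/5$ are short. Indeed, there $f\le e^{4n}\ell$, apart from the fixed outermost cells. By \eqref{eq:phi}, a long step must therefore start on a gate, with $|\hg_k|\ge B/70$. This forces
\begin{equation}\label{eq:long}
 n\ge s+\sqrt s-O(1).
\end{equation}

We show by induction on time that every long step is a gate jump. By (F1), the drive was nearly constant, with modulus in $[2,R]$, during the preceding $R^{24}$ steps, or since time $0$. For small $\eta$ the trap does not contain $w_0$. So by (F2), the orbit entered the trap during this period. Had it entered by a gate jump, it would have moved outwards from $x\approx-L/2$ and could not have reached the gate. Hence it entered by a short step, and Lemma \ref{lem:trap} applies. Since the orbit meets the gate, we are in case (a).

\emph{Step 3: The level never exceeds $n_\ast$.} A \emph{crossing} is a run of consecutive steps from one trap that starts at $|x|\ge L/3$ and leaves by a short step at the opposite end. It must traverse a distance at least $L/4$ in a funnel, where $\phi\le L/G$. On levels at least $s/5$, this gives the following fact.
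\begin{enumerate}[label=(F\arabic*),start=3]
\item A crossing with $\nu$ steps contains a step whose local drive, in the direction of the crossing, is at least $G/(4\nu)$.
\end{enumerate}
Suppose the orbit exceeds level $n=n_\ast$ near $z$. Gate jumps preserve the index, and short steps change it by at most one. So for each index $j$ of level $n$, the first arrival at index $j+1$ completes an inward crossing of a trap of index $j$. One of these $J_{n,z}$ crossings has
\[
 \nu\le K/J_{n,z}=O(m\sqrt n\,e^{s-n})
\]
steps. By (F3), it contains a local drive of at least $cn^{-7/2}e^{n-s}\ge2B$, where $c>0$ is a constant. By (F1) and Lemma \ref{lem:trap}, it ends with a gate jump. This is a contradiction.

\emph{Step 4: The effective potential.} Call a trap \emph{active} if its level satisfies
\[
 s+s^{1/4}\le n\le s+\sqrt s-s^{1/4}.
\]
By \eqref{eq:long}, no long step starts in an active trap, ends in one, or passes over one. Give each active trap of level $n$ the weight $d_n$. By \eqref{eq:J}, the total weight on each side of $z$ tends to $\kappa_z$. Let $\Theta(w)$ be the total weight of the active traps contained in $(-\infty,w]$, and put
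\[
 \Psi_\eta=\Phi+\Theta-\sum_z\kappa_z .
\]
Outside shrinking neighborhoods of $Z$, we have $\Psi_\eta=\Psi+o(1)$. In the neighborhood of $z$, the value $\Psi_\eta$ is within $o(1)$ of $[\Psi(z-),\Psi(z+)]$. Hence $W(\Psi_\eta(w))=w+o(1)$ uniformly in $w$. Since $W$ is Lipschitz, it remains to prove that, uniformly in $k\le K$,
\begin{equation}\label{eq:clock}
 \Psi_\eta(w_k)-\Psi_\eta(w_0)=\sum_{l<k}\gamma_l+o(1).
\end{equation}

Fix $\theta\in(0,1)$ and consider a block of $b\le\lceil\theta/\eta\rceil$ consecutive steps. Write $\Delta$ for increments over the block. Let $\bar\gamma$ be the larger of $\theta\eta$ and $\max|\gamma_k|$ over the block. For any fixed $n_1>n_0$, a step from a level below $n_1$ changes $\Phi$ by $(1+o(1))\gamma_k$. This holds because $f$ is uniformly continuous and is bounded below on those levels.

\emph{Step 5: Upper bound on a block.} We claim that
\begin{equation}\label{eq:upper}
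 |\Delta\Psi_\eta|\le b\bar\gamma+o(1).
\end{equation}
Every active trap strictly between the first and last points of the block is crossed. Suppose such a crossing has $\nu\le d_n/\bar\gamma$ steps. By (F3), it contains a local drive of at least
\[
 \frac{e^n\bar\gamma}{8n^3}\ge\frac{\theta e^{s^{1/4}}}{8n^3}\ge3 .
\]
Then (F1) and Lemma \ref{lem:trap} (b) give $\nu\bar\gamma\ge(1-o(1))d_n$. This inequality is trivial for longer crossings. Hence $|\Delta\Theta|$ is at most $\bar\gamma$ times the number of steps from active traps, plus $o(1)$.

Steps from levels at least $n_1$ stay within levels at least $n_1-1$ for small $\eta$. So by \eqref{eq:tail}, $|\Delta\Phi|$ is at most $\bar\gamma$ times the number of steps from levels below $n_1$, plus $O(n_1^{-3/2})+o(1)$. The two sets of steps are disjoint and $n_1$ is arbitrary. This proves \eqref{eq:upper}.

\emph{Step 6: Lower bound on a block.} Suppose that $|\gamma_k|\ge\theta\eta$ throughout the block. Then the drive has a fixed sign and the orbit is monotone. We claim that
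\begin{equation}\label{eq:lower}
 \sum_k|\gamma_k|\le|\Delta\Psi_\eta|+o(1).
\end{equation}
Steps from levels below $n_1$ contribute at most $|\Delta\Phi|+o(1)$. By \eqref{eq:riemann} and \eqref{eq:J}, the levels $n_1\le n\le s+\log(2/\theta)$ contribute
\[
 O\Big(\sum_nn^{-1/2}\big(n^{-2}+e^{n-s}\big)\Big)=O(n_1^{-3/2})+o(1).
\]
On the remaining levels, the local drive has modulus in $[2,R]$. Each trap is visited at most once, and by (F2) a visit contributes $O(R^{24}\eta)=o(1)$. Discard the first visit, the last visit, and the at most $2|Z|$ visits that begin or end with a gate jump. All other visits are crossings as in Lemma \ref{lem:trap} (b), and each contributes $(1+o(1))d_n$. The active ones sum to at most $|\Delta\Theta|+o(1)$. The inactive ones belong to $O(s^{1/4})$ levels, each of which contributes $O(s^{-1/2})$. Since $\Delta\Phi$ and $\Delta\Theta$ have the same sign, \eqref{eq:lower} follows.

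\emph{Step 7: Conclusion.} Within a block, $\gamma_k$ varies by $O(\theta\eta)$. If some $|\gamma_k|<\theta\eta$, then $\bar\gamma=O(\theta\eta)$. By \eqref{eq:upper}, both $\Delta\Psi_\eta$ and $\sum\gamma_k$ are then $O(\theta^2)+o(1)$. Otherwise these two quantities have the same sign, and by \eqref{eq:upper} and \eqref{eq:lower} they differ by $O(\theta^2)+o(1)$. Summing over at most $T/\theta+1$ blocks gives \eqref{eq:clock} with error $O(\theta)+o(1)$. Now let $\theta\to0$.
\end{proof}

We return to gradient descent. Let $\bg_k=\A^T(\A\tw_k-\y)$. By the mean value theorem,
\begin{equation}\label{eq:D}
 \tw_{k+1}=\tw_k-\D_k\bg_k,\qquad\D_k=\eta\diag\big(f(w_{k,i})f(\xi_{k,i})\big),
\end{equation}
where $\xi_{k,i}$ lies between $w_{k,i}$ and $w_{k+1,i}$. Let $k_\eta\in\{0,1,\dots,\infty\}$ be the first time at which an entry of $\w_k$ lies on a ramp of level at least $s/5$.

\begin{lemma}\label{lem:vector}
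Fix an instance and $T>0$. For small $\eta$ and $k\le\min\{k_\eta,T/\eta\}$, all entries of $\w_k$ have level at most $3s/2$, and $\w_k=\w^\kappa(k\eta)+o(1)$ uniformly in $k$. If $\eta k_\eta\to\infty$ as $\eta\to0$ outside a set $E$, then \eqref{eq:select} holds.
\end{lemma}

\begin{proof}
The residual is non-increasing by Theorem \ref{thm:conv}. So $\bg_k$ is bounded, and $\bg_{k+1}-\bg_k=O(\eta)$ by \eqref{eq:D}. Lemma \ref{lem:scalar} therefore applies to each entry, with drive $-\eta g_{k,i}$. It gives the level bound and $\w_k=W(\bu_k)+o(1)$, where $\bu_k=\Psi(\w_0)-\eta\sum_{l<k}\bg_l$. Consequently,
\[
 \bu_{k+1}=\bu_k-\eta\big(\Gamma(\bu_k)+o(1)\big).
\]
Since $\Gamma$ is Lipschitz, Gr\"onwall's inequality gives $\bu_k=\bu(k\eta)+o(1)$. This proves the first claim.

If $\eta k_\eta\to\infty$, the approximation holds on all of $[0,T]$. By Theorem \ref{thm:conv}, all later iterates $\tw_k$ lie within $C_\A\|\A\tw^\kappa(T)-\y\|_2+o(1)$ of $\tw^\kappa(T)$. Let $T\to\infty$ and use Lemma \ref{lem:flow} (i).
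\end{proof}

\subsubsection*{Choosing the ramps}

\emph{Proof of (i).} We use Remez's inequality in the following form \cite[Section 5.1]{BE}. If $p$ is a real polynomial of degree at most $d$ and $S\subset[0,1]$ has positive measure, then
\[
 \sup_{[0,1]}|p|\le(4/|S|)^d\sup_S|p| .
\]
Let $f$ be affine on each ramp and on each cell that is not rough. Let the ramps of level $n$ have length at most $\lambda_n$, where the decreasing sequence $(\lambda_n)$ is chosen below. For $\nu\in\mathbb N$, the points of level at most $2\nu$ form $p_\nu<\infty$ intervals on which $f$ is affine, the ramps being among them. The number $p_\nu$ does not depend on $(\lambda_n)$.

Put $K_\nu=\lceil e^{2\nu}\rceil$ and fix an instance. Let $E_\nu$ consist of those $\eta\in(e^{-\nu-1},e^{-\nu}]$ for which $k_\eta\le K_\nu$ and all entries up to time $k_\eta$ have level at most $2\nu$. Let $E=\bigcup_\nu E_\nu$. By Lemma \ref{lem:vector}, $\eta k_\eta\to\infty$ outside $E$. So it remains to bound $|E_\nu|$.

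Fix the value $k\le K_\nu$ of $k_\eta$, the entry $i$ that meets a ramp, and the affine piece containing each entry of $\w_0,\dots,\w_k$. If $\nu\ge N$, there are at most $\nu(K_\nu+1)p_\nu^{\nu(K_\nu+1)}$ such choices. Iterate \eqref{eq:GD} with the formulas of the chosen pieces. This makes $w_{k,i}$ a polynomial in $\eta$. Each step raises a degree $d$ to at most $3d+1$, so the final degree is at most $4^{K_\nu}$.

The value of this polynomial at $\eta=0$ is $w_{0,i}$, whatever the data. For large $\nu$, this value has distance at least $1/\nu$ from every ramp of level at least $\nu/5$. Apply Remez's inequality to $w_{k,i}-c$, where $c$ is a point of the chosen ramp. Summing over all choices gives
\[
 |E_\nu|\le\nu(K_\nu+1)\,p_\nu^{\nu(K_\nu+1)}\cdot4\big(\nu\lambda_{\lceil\nu/5\rceil}\big)^{4^{-K_\nu}}.
\]
The right-hand side does not depend on the instance. Choose $(\lambda_n)$ so that it is at most $\exp(-e^{2\nu})$ for all $\nu$. Summing over $\nu$ yields $|E\cap(0,\eta)|\le e^{-1/\eta}$ for small $\eta$.

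\medskip
\emph{Proof of (ii).} H\"older continuity requires much wider ramps, so we place them at random. In each rough cell $U$ of level $n$, independently, take a ramp of length $e^{-2n}|U|$ whose center is uniform in the middle half of $U$. On the ramps and on the cells that are not rough, interpolate by rescaling a fixed smooth monotone function that is constant near both ends.

On each ramp of level $n>n_0$, add a non-negative multiple of a rescaled smooth bump so that
\begin{equation}\label{eq:mass}
 \int_Uf=|U|\max\{a,b\}.
\end{equation}
The bump has height $O(e^{3n}\ell)$, which is permitted. The resulting $f$ is smooth off $Z$, with $|f'|\le e^{22n}$ on each level $n>n_0$. On such a level, $\dist(w,Z)\le2^{-J_{n-1,z}}$. Hence $|f'(w)|\le C_\beta\dist(w,Z)^{\beta-1}$ for every $\beta\in(0,1)$. Integrating shows that $f$ is $\beta$-H\"older.

Fix an instance. A \emph{visit} to a cell $U$ is a pair $(k,i)$ with $w_{k,i}\in U$, and visits are ordered lexicographically. Let $E$ be the set of $\eta\in(0,1)$ such that, for some rough cell of level at least $s/5$, one of the first $\lfloor\sqrt s\rfloor$ visits lies on its ramp.

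Fix a small $\eta$ and such a cell $U$, and condition on all other ramps. By \eqref{eq:mass}, neither $f$ nor $\rho$ depends on the ramp of $U$ at points outside $U$. At a point of $U$ off the ramp, both depend only on the side of the ramp on which the point lies. Until the ramp is met, the position of each visit is thus determined by the sides of the earlier visits. So the first $\lfloor\sqrt s\rfloor$ visits can meet the ramp only if it contains one of at most $2^{\sqrt s}$ predetermined points. This has probability at most $2^{\sqrt s+1}e^{-2n}$. Level $n$ has $O(e^n)$ rough cells. Hence, for small $\eta$,
\[
 \mathbb P(\eta\in E)=O\Big(2^{\sqrt s}\sum_{n\ge s/5}e^{-n}\Big)\le\eta^{1/6}.
\]
It follows that $\sum_j2^{8j/7}|E\cap(0,2^{-j})|$ and $\#\{j:2^{-j}\in E\}$ have finite expectation. By Fubini's theorem, we can fix one realization for which both are finite for almost every instance, in all dimensions $M\le N$. For these instances, $E$ has the size claimed in the theorem.

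It remains to show that $\eta k_\eta\to\infty$ outside $E$. By Lemma \ref{lem:flow} (iii), we may assume that the entries of $\bg(t)=\Gamma(\bu(t))$ have only simple zeros. Fix $T$ and suppose $k_\eta\le T/\eta$. Lemma \ref{lem:vector} and \eqref{eq:D} give, uniformly for $k\le k_\eta$,
\[
 \bg_k=\bg(k\eta)+o(1),\qquad(\bg_{k+1}-\bg_k)/\eta=\bg'(k\eta)+o(1).
\]
For each $i$, finitely many intervals cover $[0,T]$ such that, on each of them, $g_i$ or $g_i'$ is bounded away from zero. Apart from $O(1)$ indices, $\{0,\dots,k_\eta\}$ therefore splits into $O(1)$ runs on which $g_{k,i}$ has a fixed sign and modulus at least $c\eta$, for some constant $c>0$.

During a run, $w_{k,i}$ is monotone. By \eqref{eq:flower}, its steps from a trap of length $\ell$ have length at least $c\eta^2\ell$. Cells of level at least $s/5$ have length at most $\eta^3\ell$. So each of them receives $O(1)$ visits up to time $k_\eta$. For small $\eta$ this implies $\eta\in E$, as required. Lemma \ref{lem:vector} completes the proof.\qed

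\subsection{Proof of Theorem \ref{thm:conv}}

By \eqref{eq:D} and rescaling, it suffices to prove the following. Let $\|\A\|\le1$, and let
\[
 \br_{k+1}=\br_k-\A\D_k\bg_k,\qquad\bg_k=\A^T\br_k,
\]
where the $\D_k$ are arbitrary diagonal matrices with entries $D_{k,i}\in[0,1]$. Then $\|\br_k\|_2$ is non-increasing, and $\sum_k\|\D_k\bg_k\|_1\le C\|\bg_0\|_\infty$ with $C$ depending only on $\A$.

Expanding the square gives the monotonicity, in the form
\begin{equation}\label{eq:descent}
 \|\br_{k+1}\|_2^2\le\|\br_k\|_2^2-\sum_iD_{k,i}g_{k,i}^2 .
\end{equation}
For the second claim we use induction on $N$, the case $N=0$ being trivial. Let $C_0\ge1$ be a valid constant for all proper column submatrices $\A_S$, and put $q=1/(4C_0)$. The component of $\br_k$ orthogonal to $\im(\A)$ plays no role, so we remove it. Then $c\|\br_k\|_2\le\|\bg_k\|_\infty\le\|\br_k\|_2$ with $c=c(\A)>0$.

We divide time into epochs. Let an epoch start at $k_0$, and put $\mu=\|\bg_{k_0}\|_\infty$. If $\mu=0$, nothing moves afterwards. Otherwise, one of the $N$ intervals $[q^{j+1}\mu,q^j\mu)$, $0\le j<N$, contains none of the numbers $|g_{k_0,i}|$. Put $\tau=q^j\mu$ and $S=\{i:|g_{k_0,i}|<q\tau\}$. Then $S$ is a proper subset, and $|g_{k_0,i}|\ge\tau$ for $i\notin S$. The epoch ends at the first $k_1$ with
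\[
 \Lambda:=\sum_{k_0\le k<k_1}\|\D_k\bg_k\|_1\ge\tau/2 .
\]
If there is no such $k_1$, the entire remaining sum is at most $\tau/2\le\|\br_0\|_2$.

Otherwise, split $\Lambda=\Lambda_S+\Lambda_{S^c}$ by coordinates. During the epoch, $\br_k$ is a sum of solutions of the recursion for $\A_S$. One starts from $\br_{k_0}$, and the others start from the successive increments caused by the columns outside $S$. The induction hypothesis gives
\[
 \Lambda_S\le C_0(q\tau+\Lambda_{S^c})\le\Lambda/2+C_0\Lambda_{S^c}.
\]
Thus $\Lambda\le2(1+C_0)\Lambda_{S^c}$.

Since $\|\bg_{k+1}-\bg_k\|_\infty\le\|\D_k\bg_k\|_1$, we have $|g_{k,i}|\ge\tau/2$ for $i\notin S$ and $k_0\le k<k_1$. By \eqref{eq:descent},
\[
 \|\br_{k_0}\|_2-\|\br_{k_1}\|_2\ge\frac{\tau\Lambda_{S^c}}{4\|\br_{k_0}\|_2}\ge\frac{cq^N}{8(1+C_0)}\,\Lambda .
\]
Summing over the epochs and using $\|\br_0\|_2\le\|\bg_0\|_\infty/c$ completes the induction.\qed

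\subsection{Proof of Lemma \ref{lem:flow}}

\emph{Proof of (i).} The identity $W'=f\circ W$ shows that $\w^\kappa$ solves \eqref{eq:GF}. In particular, its residual is non-increasing. Since $h'\ge1$, the function $F_\kappa$ is $1$-strongly convex. Moreover, $\bu\in\partial F_\kappa(\x)$ if and only if $\x=X(\bu)$. Hence the convex conjugate satisfies $\nabla F_\kappa^\ast=X$.

Let $\x_\star$ be the minimizer in \eqref{eq:limit}, and put
\[
 \mathcal E(t)=F_\kappa(\x_\star)+F_\kappa^\ast(\bu(t))-\langle\bu(t),\x_\star\rangle\ge\tfrac12\|\tw^\kappa(t)-\x_\star\|_2^2 .
\]
Then $\mathcal E'=-\|\A\tw^\kappa-\y\|_2^2$. So $\tw^\kappa$ and $\bu$ are bounded, and the residual tends to zero. Every limit point $\bar\bu$ of $\bu(t)$ satisfies $\A X(\bar\bu)=\y$ and $\bar\bu\in\Psi(\w_0)+\im(\A^T)$. These are the optimality conditions of \eqref{eq:limit}, so $X(\bar\bu)=\x_\star$.

\emph{Proof of (ii).} Along a regular solution, $\Phi(\w(t))$ is continuous. It solves \eqref{eq:dual} with zero weights at all but finitely many times, and hence at all times. Uniqueness for \eqref{eq:dual} gives $\w=\w^\reg$.

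If $M=1$, the scalar residual solves a homogeneous linear differential equation. It therefore vanishes always or never. Each $u_i$ is then constant or strictly monotone, so $\w^\reg$ is regular.

\emph{Proof of (iii).} Let $\varphi_t$ be the flow of \eqref{eq:dual}, and let $\Sigma\subset\R^N$ be a $C^1$ hypersurface. The $C^1$ map $(t,\bu)\mapsto\varphi_{-t}(\bu)$ from $\R\times\Sigma$ to $\R^N$ is critical exactly where $\Gamma(\bu)$ is tangent to $\Sigma$. By Sard's theorem, the critical values of a $C^1$ map between manifolds of equal dimension form a null set. Since $\Psi$ is a diffeomorphism off $Z$, the trajectory of almost every $\w_0$ meets $\Sigma$ only transversally.

For almost every $(\A,\y)$, all entries of $\A^T\A$ are non-zero, and so are all entries of $\A^T(\A\x-\y)$ for the finitely many $\x\in\rho(Z)^N$. Now $\partial_j\Gamma_i(\bu)=(\A^T\A)_{ij}f(W(u_j))^2$. Hence $\nabla\Gamma_i\ne\mathbf 0$ on $\Sigma=\{\Gamma_i=0\}$, and transversality shows that the zeros of $\Gamma_i(\bu(t))$ are simple.

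Finally, take zero weights. If the $i$-th entry of $\tw^\reg_\infty$ equals $\rho(z)$, then $\y=\A X(\Phi(\w_0)+\A^T\boldsymbol\lambda)$ for some $\boldsymbol\lambda\in\R^M$ in the hyperplane $\Phi(w_{0,i})+(\A^T\boldsymbol\lambda)_i=\Phi(z)$. A Lipschitz image of this hyperplane is a null set in $\R^M$. So for almost every instance, the limit has no entry in $\rho(Z)$, and $\w^\reg$ avoids the critical points for large $t$. Transversality to the hyperplanes $\{u_i=\Phi(z)\}$ shows that it meets them only finitely often on bounded time intervals. Thus $\w^\reg$ is regular.\qed

\end{document}
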